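\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathbb F}

\begin{document}

\title[Short proofs for inductively pierced codes]{Short proofs for the ideals of inductively pierced codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gross, Obatake, and Youngs characterized $0$- and $1$-inductively pierced codes by the canonical form of the neural ideal. For well-formed codes, they also showed that the toric ideal is zero exactly in the $0$-inductively pierced case, and is zero or generated by quadratics in the $1$-inductively pierced case. We give a short, self-contained proof of all four statements, under the usual conventions that the empty word is a codeword and every neuron fires. The idea is to sort the codewords by their last neuron, which divides an inductively pierced code into Boolean intervals. Our proof of quadratic generation does not need well-formedness and applies to $k$-inductively pierced codes for every $k$.
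\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that fires when an animal visits a certain part of its environment, the cell's \emph{place field} \cite{OD71}. The sets of cells that fire together make up a \emph{neural code}, and recovering a picture of the fields from the code amounts to drawing an Euler diagram. Stapleton \emph{et al.} \cite{SZHR11} draw such diagrams with circles when the curves can be added one at a time by suitable \emph{piercings}. It is therefore useful to recognize the codes that are built in this way.

Gross, Obatake, and Youngs \cite{GOY} studied this question through the neural ideal $J_\C$ of \cite{CIVY13} and the toric ideal $I_\C$. Their main theorem \cite[Theorem 5.1]{GOY}, which is Theorem~\ref{thm:main} below, concerns well-formed codes and has four parts. The first two characterize $0$- and $1$-inductively pierced codes by the canonical form of $J_\C$. The third says that $I_\C$ is zero exactly for $0$-inductively pierced codes. The fourth says that $I_\C$ is zero or generated by quadratics for $1$-inductively pierced codes. Our purpose is to prove this theorem more simply.

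The simplest earlier proof of the first two parts that we know is due to Curry, Jeffs, Youngs, and Zhao \cite{CJYZ22}, who treat $k$-inductively pierced codes for all $k$; see \cite{GRSY26} for a later homological criterion based on their result. They compute how a piercing changes the canonical form, identify the piercings by a case analysis of pseudo-monomials, show that one exists by means of simplicial vertices, and induct. We do not track the canonical form through piercings. One lemma replaces it by a closure property of the code, and one greedy rule then produces the whole piercing order.

For the fourth part, the only earlier proof we know is that of \cite{GOY}. It combines a degree bound for toric ideals of hypergraphs \cite{GP13} with two lemmas about planar diagrams, one of which fails as stated in the arXiv version (Example~\ref{ex:final}). We replace all of this by a counting argument in which single neurons are moved from one codeword to another. The argument works for every $k$, and we have not found quadratic generation for $k\ge2$ proved elsewhere. Lienkaemper \cite{Lie18} conjectures the stronger statement that there is a quadratic Gr\"obner basis for a particular term order; we do not prove that.

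Several ingredients have precedents. Codewords are sorted by their last neuron in the shelling order of \cite{Lie18}. The sets in Lemma~\ref{lem:cf} are the configurations of an event structure \cite{NPW81,BC93}. The rule in Lemma~\ref{lem:order} is maximum cardinality search \cite{TY84} with a tie-break. The properties we ask of the resulting order, and the observation about neighbors that makes the tie-break work, come from \cite[Proposition 7 and Lemma 17]{CJYZ22}. The binomial attached to a crossing in Theorem~\ref{thm:zero} is from \cite[Lemma 4.2]{GOY}, and the quadrics of Theorem~\ref{thm:quad} are of the kind used in \cite[Theorem 4.5]{GOY}. Step~2 of that proof below is the usual interchange argument for tables with fixed margins (cf.\ \cite{DS98}). Everything needed for the main theorem, apart from the Jordan curve theorem, is proved here.

Section~2 gives the definitions and the decomposition into intervals. Section~3 treats the canonical form, and Section~4 the toric ideal. Section~5 assembles the main theorem and works through an example.

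\section{Definitions and Notation}

\subsection{Inductively pierced codes}
We identify a binary word with its support, so a \emph{code} on $n$ neurons is a family $\C$ of subsets of $[n]=\{1,\dots,n\}$. As in \cite{GOY}, \emph{we assume throughout that $\emptyset\in\C$ and that every neuron lies in some codeword}. We write $c\cup i$ and $c\setminus i$ for $c\cup\{i\}$ and $c\setminus\{i\}$, and we put $[0]=\emptyset$ and $\max\emptyset=0$. For $A\subseteq B$, the \emph{interval} $[A,B]=\{c : A\subseteq c\subseteq B\}$ has \emph{rank} $|B\setminus A|$.

\begin{defn}
A neuron $\lambda$ is an \emph{$r$-piercing} of $\C$ if there are disjoint sets $Z,\Lambda\subseteq[n]\setminus\lambda$ with $|\Lambda|=r$ such that $[Z,Z\cup\Lambda]\subseteq\C$ and the codewords containing $\lambda$ are exactly the members of $[Z\cup\lambda,\,Z\cup\Lambda\cup\lambda]$. The code is \emph{$k$-inductively pierced} if $n=0$, or if it has an $r$-piercing $\lambda$ with $r\le k$ such that $\C-\lambda=\{c\setminus\lambda : c\in\C\}$ is $k$-inductively pierced.
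\end{defn}

Given a numbering of the neurons, the nonempty codewords fall into the \emph{blocks}
\[
F_i=\{c\in\C : \max c=i\},\qquad i\in[n].
\]
We use the definition only in the following unrolled form.

\begin{lemma}\label{lem:blocks}
A code $\C$ is $k$-inductively pierced if and only if its neurons can be numbered so that
\begin{enumerate}
\item[(P1)] $c\cap[i]\in\C$ for all $c\in\C$ and $0\le i\le n$, and
\item[(P2)] each block $F_i$ is an interval $[A_i,B_i]$ of rank at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The neuron $n$ is an $r$-piercing exactly when $F_n$ is an interval of rank $r$ and $c\setminus n\in\C$ for all $c\in\C$. In that case $\C-n=\{c\in\C : n\notin c\}$, and this code has blocks $F_1,\dots,F_{n-1}$. Both directions follow by induction on $n$.
\end{proof}

Simple closed curves $\lambda_1,\dots,\lambda_n$ in $\R^2$, with interiors $U_1,\dots,U_n$, \emph{realize} the code whose words are the sets $\{i : q\in U_i\}$ for $q\in\R^2$. A code is \emph{well-formed} if it has a realization in which the curves meet only in finitely many transversal crossings, no point lies on three curves, and the region of each codeword is connected \cite{GOY,HMO18}.

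\subsection{The neural ideal}
A \emph{pseudo-monomial} is a product $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ in $\ff_2[x_1,\dots,x_n]$ with $\sigma\cap\tau=\emptyset$. We evaluate polynomials at sets by using indicator vectors. Let $\rho_v$ be the pseudo-monomial with $\sigma=v$ and $\tau=[n]\setminus v$. The \emph{neural ideal} is $J_\C=\langle\rho_v : v\notin\C\rangle$, and its \emph{canonical form} $CF(J_\C)$ consists of the pseudo-monomials in $J_\C$ that are minimal under divisibility.

A pseudo-monomial $f$ lies in $J_\C$ if and only if it vanishes on $\C$ \cite{CIVY13}. Indeed, the generators vanish on $\C$, and $f=\sum_{f(v)=1}\rho_v$. By our conventions, $J_\C$ therefore contains no pseudo-monomial of degree less than two, and none of the form $(1-x_i)(1-x_j)$. Writing $\X_i=\{c\in\C : i\in c\}$, we conclude that the elements of degree two in $CF(J_\C)$ are
\begin{equation}\label{eq:dictionary}
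x_ix_j \ \text{ for } \X_i\cap\X_j=\emptyset,
\qquad\quad
x_i(1-x_j) \ \text{ for } \X_i\subseteq\X_j,\ i\ne j.
\end{equation}

The \emph{general relationship graph} $G(\C)$ on $[n]$ joins $i\ne j$ when none of $x_ix_j$, $x_i(1-x_j)$, $x_j(1-x_i)$ is in $CF(J_\C)$. By \eqref{eq:dictionary}, this means that $\X_i$ and $\X_j$ meet and neither contains the other. Since the $\X_i$ are nonempty, two of these three polynomials lie in $CF(J_\C)$ if and only if $\X_i=\X_j$.

\subsection{The toric ideal}
Fix a field $\mathbb K$. The \emph{toric ideal} $I_\C$ is the kernel of
\[
\mathbb K[\,p_c : c\in\C,\ c\neq\emptyset\,]\longrightarrow\mathbb K[x_1,\dots,x_n],
\qquad p_c\longmapsto\prod_{i\in c}x_i .
\]
We set $p_\emptyset=1$. As in \cite{GOY}, a \emph{quadratic} is a polynomial of degree two, not necessarily homogeneous. The map sends monomials to monomials, so $I_\C$ is spanned by differences of monomials with the same image.

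\section{The Neural Ideal and Piercing Orders}

Call $\sigma\subseteq[n]$ \emph{compatible} if $\X_i\cap\X_j\neq\emptyset$ for all $i,j\in\sigma$. Define its \emph{closure} by
\[
\overline\sigma=\{j : \X_i\subseteq\X_j\text{ for some }i\in\sigma\},
\]
and call $\sigma$ \emph{closed} if $\overline\sigma=\sigma$. Every codeword is compatible and closed, and so is the closure of every compatible set.

\begin{lemma}\label{lem:cf}
All elements of $CF(J_\C)$ have degree two if and only if every compatible closed set is a codeword.
\end{lemma}

\begin{proof}
Suppose all elements have degree two, and let $v\notin\C$. Then $\rho_v$ is divisible by one of the polynomials \eqref{eq:dictionary}, so $v$ is not compatible or not closed.

Conversely, let $f=\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)\in CF(J_\C)$. If $\sigma$ is not compatible, then $f$ is divisible by a polynomial of the first kind in \eqref{eq:dictionary}. Otherwise $\overline\sigma$ is a codeword, so $f(\overline\sigma)=0$. Then $\overline\sigma$ meets $\tau$, and $f$ is divisible by a polynomial of the second kind. By minimality, $f$ equals this divisor.
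\end{proof}

The next lemma supplies the piercing order.

\begin{lemma}\label{lem:order}
If the sets $\X_i$ are distinct and $G(\C)$ is a forest, then the neurons can be numbered so that
\begin{enumerate}[(a)]
\item each neuron has at most one earlier neighbor, and
\item $\X_i\subsetneq\X_j$ implies $j<i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the neurons one at a time. At each step choose an unnumbered neuron $i$ with the most numbered neighbors, breaking ties in favor of the largest $|\X_i|$. This rule finishes each tree before starting another and keeps its numbered part connected. Two earlier neighbors would thus close a cycle, which proves (a).

If (b) fails, let $i$ be the first neuron chosen while some $j$ with $\X_j\supsetneq\X_i$ is unnumbered. Let $\ell$ be an earlier neighbor of $i$. The set $\X_\ell$ meets $\X_i$ without containing it, so it meets $\X_j$ without containing it. It is not contained in $\X_j$, by the choice of $i$. Hence $\ell$ is also a neighbor of $j$. So $j$ had at least as many numbered neighbors as $i$, and $|\X_j|>|\X_i|$, contrary to the rule.
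\end{proof}

\begin{thm}\label{thm:cf}
Let $k\in\{0,1\}$. A code $\C$ is $k$-inductively pierced if and only if all elements of $CF(J_\C)$ have degree two, the sets $\X_i$ are distinct, and $G(\C)$ has no edges (if $k=0$) or is a forest (if $k=1$).
\end{thm}

\begin{proof}
$(\Rightarrow)$ Number the neurons as in Lemma~\ref{lem:blocks}. By (P1), we have $\{c\cap[i] : c\in\X_i\}=F_i=[A_i,B_i]$. So for $j<i$,
\begin{equation}\label{eq:read}
\X_i\subseteq\X_j\iff j\in A_i,
\qquad
\X_i\cap\X_j\neq\emptyset\iff j\in B_i .
\end{equation}
Also $\X_j\not\subseteq\X_i$, since the codeword $A_j$ contains $j$ but not $i$. Thus the sets $\X_i$ are distinct, and the earlier neighbors of $i$ are the elements of $B_i\setminus A_i$, of which there are at most $k$. This gives the condition on $G(\C)$, because the last vertex of a cycle would have two earlier neighbors. Finally, a compatible closed set with maximum $i\geq1$ lies in $[A_i,B_i]$ by \eqref{eq:read}, so Lemma~\ref{lem:cf} applies.

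$(\Leftarrow)$ By Lemma~\ref{lem:cf}, the codewords are the compatible closed sets. Number the neurons as in Lemma~\ref{lem:order}. By (b), taking a closure does not change the maximum of a set, and each $[i]$ is closed. Intersecting a codeword with $[i]$ therefore leaves it compatible and closed, which is (P1).

Let $A_i=\overline{\{i\}}$, and let $\Lambda_i$ be the set of earlier neighbors of $i$, so that $|\Lambda_i|\le k$. Every $c\in F_i$ contains $A_i$. If $j\in c\setminus A_i$, then $\X_j$ meets $\X_i$, does not contain it, and by (b) is not contained in it, so $j\in\Lambda_i$. Hence
\[
F_i\subseteq[A_i,\,A_i\cup\Lambda_i].
\]
Equality holds, since $A_i\in F_i$ and, if $\Lambda_i=\{j\}$, the closure of $\{i,j\}$ is a member of $F_i$ containing $j$. This is (P2).
\end{proof}

\begin{rmk}
With one fact from graph theory, the same proof recovers \cite[Theorem 5]{CJYZ22}: Theorem~\ref{thm:cf} holds for every $k$ when the condition on $G(\C)$ is that it be chordal with no clique of size $k+2$. For $(\Rightarrow)$, note that $B_i\setminus A_i$ is a clique, since all four patterns on any two of its neurons occur in $F_i$. For $(\Leftarrow)$, the fact is that if the vertices of a chordal graph are numbered by always choosing one with the most numbered neighbors, with arbitrary ties, then the earlier neighbors of each vertex form a clique \cite{TY84}. This replaces (a), and the proof of (b) is unchanged. Then $|\Lambda_i|\le k$, and for each $S\subseteq\Lambda_i$ the closure of $S\cup i$ is a member of $F_i$ that meets $\Lambda_i$ exactly in $S$.
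\end{rmk}

\section{Toric Ideals of Inductively Pierced Codes}

We first decide when the toric ideal is zero. This is the only place where we use a diagram.

\begin{thm}\label{thm:zero}
A well-formed code $\C$ is $0$-inductively pierced if and only if $I_\C=\langle0\rangle$.
\end{thm}

\begin{proof}
$(\Rightarrow)$ By Lemma~\ref{lem:blocks}, the nonempty codewords are $A_1,\dots,A_n$ with $\max A_i=i$. Their indicator vectors are linearly independent, so distinct monomials have distinct images.

$(\Leftarrow)$ Take a well-formed realization. A crossing of $\lambda_i$ and $\lambda_j$ would be surrounded by four codewords $z$, $z\cup i$, $z\cup j$, $z\cup i\cup j$, and would give the nonzero element $p_zp_{z\cup i\cup j}-p_{z\cup i}p_{z\cup j}$ of $I_\C$. So the curves are disjoint, and any two fields $U_i$ are disjoint or strictly nested.

Number the fields so that each comes after those containing it, and put $A_i=\{j : U_i\subseteq U_j\}$. If $c\in F_i$ and $j\in c$, then $U_j$ meets $U_i$ and $j\le i$, so $U_j\supseteq U_i$. Thus $c=A_i$. Points just inside and just outside $\lambda_i$ show that $A_i$ and $A_i\setminus i$ are codewords. Hence $F_i=\{A_i\}$, and removing the last neuron of a codeword leaves a codeword. This gives (P1) and (P2) with $k=0$.
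\end{proof}

We regard a monomial in the $p_c$ as a list of codewords. A \emph{transfer} replaces two entries $c,d$ of a list by $c\setminus j$ and $d\cup j$, where $j\in c\setminus d$ and both new sets are codewords. It changes the monomial by a multiple of
\begin{equation}\label{eq:transfer}
p_c\,p_d-p_{c\setminus j}\,p_{d\cup j},
\end{equation}
which lies in $I_\C$ and is zero or quadratic.

\begin{thm}\label{thm:quad}
If $\C$ is $k$-inductively pierced for some $k$, then $I_\C$ is generated by the binomials \eqref{eq:transfer}.
\end{thm}

\begin{proof}
Number the neurons as in Lemma~\ref{lem:blocks}. Take two lists of codewords in which each neuron $j$ occurs the same number $a_j$ of times. It suffices to make the lists equal by transfers, reordering, and discarding empty entries.

\emph{Step 1: the lists can be given the same number of entries in each block.}
Whenever a list has entries $c\in F_j$ and $d\in F_i$ with $i>j$ and $j\in B_i\setminus d$, transfer $j$ from $c$ to $d$. This is allowed, because $c\setminus j\in\C$ by (P1) and $d\cup j\in F_i$ by (P2). It lowers $\max c$ and preserves $\max d$, so the process stops. Then discard the empty entries.

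Let $t_i$ be the number of entries now in $F_i$. The neuron $j$ occurs in the $t_j$ entries from $F_j$. Apart from these, it can occur only in entries from blocks $F_i$ with $i>j$ and $j\in B_i$. If $t_j>0$, it occurs in all such entries, since otherwise the process would continue. So, whether or not $t_j=0$,
\[
t_j=\max\Bigl(0,\ a_j-\sum_{i>j,\ j\in B_i}t_i\Bigr).
\]
This determines $t_n,t_{n-1},\dots,t_1$ in turn from the $a_j$. These numbers are therefore the same for both lists.

\emph{Step 2: such lists can be made equal.}
Write the lists as $c_1,\dots,c_m$ and $d_1,\dots,d_m$, with $c_r$ and $d_r$ in the same block for each $r$. If they differ, then, since each neuron occurs equally often in both, there are $j,r,s$ with $j\in c_r\setminus d_r$ and $j\in d_s\setminus c_s$. We have
\[
c_r\cap d_r\subseteq c_r\setminus j\subseteq c_r,
\qquad
c_s\subseteq c_s\cup j\subseteq c_s\cup d_s .
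\]
Since the blocks are intervals, we may transfer $j$ from $c_r$ to $c_s$, and both entries stay in their blocks. The total size of the symmetric differences $c_1\triangle d_1,\dots,c_m\triangle d_m$ drops by two. Repeating this makes the lists equal.
\end{proof}

\section{Conclusion: The Main Theorem and an Example}

We can now collect the four statements of \cite[Theorem 5.1]{GOY}.

\begin{thm}\label{thm:main}
Let $\C$ be a code on $n$ neurons that contains $\emptyset$ and in which every neuron fires.
\begin{enumerate}
\item $\C$ is $0$-inductively pierced if and only if $CF(J_\C)$ consists of exactly one of $x_ix_j$, $x_i(1-x_j)$, $x_j(1-x_i)$ for each pair $i<j$.
\item $\C$ is $1$-inductively pierced if and only if all elements of $CF(J_\C)$ have degree two, at most one of $x_ix_j$, $x_i(1-x_j)$, $x_j(1-x_i)$ lies in $CF(J_\C)$ for each pair $i<j$, and $G(\C)$ is a forest.
\item If $\C$ is well-formed, then it is $0$-inductively pierced if and only if $I_\C=\langle0\rangle$.
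\item If $\C$ is $k$-inductively pierced for some $k$, in particular for $k=0$ or $k=1$, then $I_\C$ is zero or generated by quadratics.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (1) and (2) are Theorem~\ref{thm:cf}, translated by \eqref{eq:dictionary}. Parts (3) and (4) follow from Theorems~\ref{thm:zero} and~\ref{thm:quad}.
\end{proof}

\begin{ex}\label{ex:final}
Let $\C=\{\emptyset,1,2,12,13,14,134\}$, where $134$ stands for $\{1,3,4\}$. To draw it, let circle $2$ cross circle $1$, and let circles $3$ and $4$ cross each other inside $1$ and outside $2$. Then
\[
CF(J_\C)=\{x_2x_3,\ x_2x_4,\ x_3(1-x_1),\ x_4(1-x_1)\},
\]
and $G(\C)$ has edges $12$ and $34$. The rule of Lemma~\ref{lem:order} gives the order $1,2,3,4$, with blocks $\{1\}$, $[2,12]$, $\{13\}$, $[14,134]$. Step~1 carries the list $(2,13,14)$ to $(2,1,134)$ and then to $(12,\emptyset,134)$, which yields
\[
p_2p_{13}p_{14}-p_{12}p_{134}
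=p_2\,(p_{13}p_{14}-p_1p_{134})+p_{134}\,(p_1p_2-p_{12}).
\]

The binomial on the left is primitive, and its two terms contain the words $2$ and $12$, which differ only in neuron $1$. In this situation \cite[Lemma 4.4]{GOY} asserts that neuron $1$ can be deleted from some word of the first term to leave a codeword. That is not so here, since neither $3$ nor $4$ is a codeword. Neuron $1$ becomes movable only after neuron $3$ has been transferred, and Step~1 takes care of such preparatory moves automatically.
\end{ex}

\begin{thebibliography}{99}

\bibitem{BC93} J.-P. Barth\'elemy and J. Constantin, \emph{Median graphs, parallelism and posets}, Discrete Math. \textbf{111} (1993), 49--63.

\bibitem{CJYZ22} R. Curry, R. A. Jeffs, N. Youngs, and Z. Zhao, \emph{Recognizing and realizing inductively pierced codes}, arXiv:2207.06266 (2022).

\bibitem{CIVY13} C. Curto, V. Itskov, A. Veliz-Cuba, and N. Youngs, \emph{The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes}, Bull. Math. Biol. \textbf{75} (2013), 1571--1611.

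\bibitem{DS98} P. Diaconis and B. Sturmfels, \emph{Algebraic algorithms for sampling from conditional distributions}, Ann. Statist. \textbf{26} (1998), 363--397.

\bibitem{GRSY26} H. Geller, R. R.G., A. Seceleanu, and N. Youngs, \emph{Betti numbers of inductively pierced codes}, arXiv:2605.24181 (2026).

\bibitem{GOY} E. Gross, N. K. Obatake, and N. Youngs, \emph{Neural ideals and stimulus space visualization}, Adv. in Appl. Math. \textbf{95} (2018), 65--95. Our statement numbers and comments refer to arXiv:1607.00697 (July 2016).

\bibitem{GP13} E. Gross and S. Petrovi\'c, \emph{Combinatorial degree bound for toric ideals of hypergraphs}, Internat. J. Algebra Comput. \textbf{23} (2013), 1503--1520.

\bibitem{HMO18} M. Hoch, S. Muthiah, and N. Obatake, \emph{On the identification of $k$-inductively pierced codes using toric ideals}, arXiv:1807.02390 (2018).

\bibitem{Lie18} C. Lienkaemper, \emph{Geometry, combinatorics, and algebra of inductively pierced codes}, arXiv:1811.04712 (version of July 2019).

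\bibitem{NPW81} M. Nielsen, G. Plotkin, and G. Winskel, \emph{Petri nets, event structures and domains, Part I}, Theoret. Comput. Sci. \textbf{13} (1981), 85--108.

\bibitem{OD71} J. O'Keefe and J. Dostrovsky, \emph{The hippocampus as a spatial map. Preliminary evidence from unit activity in the freely-moving rat}, Brain Res. \textbf{34} (1971), 171--175.

\bibitem{SZHR11} G. Stapleton, L. Zhang, J. Howse, and P. Rodgers, \emph{Drawing Euler diagrams with circles: the theory of piercings}, IEEE Trans. Vis. Comput. Graph. \textbf{17} (2011), 1020--1032.

\bibitem{TY84} R. E. Tarjan and M. Yannakakis, \emph{Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs}, SIAM J. Comput. \textbf{13} (1984), 566--579.

\end{thebibliography}

\end{document}
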